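# Integrative Analysis of Many Cancer Subtypes using the Compound Bridge: A Sharp Threshold under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The compound bridge penalty analyzes several cancer subtypes jointly while allowing a gene to matter for only some of them. In this study, we ask how many subtypes it can accommodate. Covariates are independent and Gaussian. Each subtype has $n$ expected events and $s$ important genes, with $s$ smaller than $n$ by a logarithmic factor, and there are $q$ important genes overall.

For noise-free, uncensored data in which most important genes have comparable total effects, we find the exact sample size at which the global minimizer recovers the coefficients. For equal effects and equal sharing it is $c_\gamma s^{1-a}q^a$, where $\gamma$ is the bridge parameter, $a=2(1-\gamma)/(2-\gamma)$, and $c_\gamma$ is explicit. In this balanced case the result extends to Kaplan–Meier weighted estimation, under censoring that does not inflate the variance of the linear predictor. Below the threshold, no tuning parameter gives a consistent estimate. With vanishing noise and suitable tuning, the estimate is consistent above the threshold, while below it almost all true effects are replaced by a pool of falsely shared genes.

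Meta-analysis has no such threshold. In the noise-free setting, neither does the usual iterative algorithm, so there the algorithm succeeds by missing the minimizer.

## 1 Introduction

Subtypes of a cancer typically share some prognostic genes and differ in others. Liu et al. (2013) describe this with the heterogeneity model and estimate it with a compound penalty. For each gene, the sizes of its effects are added over subtypes, and the total is raised to a power $\gamma\in(0,1)$. The penalty extends the group bridge of Huang et al. (2009). Their consistency theory keeps the number of subtypes and the number of important genes finite. They also point out that subtype definitions are evolving and that the approach applies across cancer types. It is thus natural to ask what happens as subtypes are added. Suppose that every subtype could be analyzed correctly on its own. Can the joint analysis then be wrong, and when?

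Related questions have been studied for convex penalties. Obozinski et al. (2011) and Wang et al. (2013) obtain sample size thresholds for the multi-task group Lasso. With disjoint supports, they find about the same requirement as for separate Lassos. Negahban and Wainwright (2011) show that, with two tasks, an $\ell_1/\ell_\infty$ penalty can lose a constant factor. These results, like those of Lounici et al. (2009), concern a combined support smaller than the sample size of one task. Kolar et al. (2011) allow many tasks in a normal means model. Van den Berg and Friedlander (2009) construct examples in which a joint convex penalty fails and separate analyses succeed. For a single dataset, Wang et al. (2011) show that bridge minimization can fail where $\ell_1$ minimization succeeds, and Zheng et al. (2017) study its global minimizer by the replica method. We are not aware of an earlier threshold for the compound penalty.

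We show that the number of subtypes has a sharp limit under Gaussian designs. A pool of order $n$ arbitrary genes can reproduce the fitted values of any subtype, and all subtypes can use the same pool. With $M$ subtypes, the penalty paid for the pool grows like $M^\gamma$. The penalty paid for subtype-specific true genes grows like $M$, so the pool eventually wins. The main work is to show that no other nonconvex competitor wins earlier. At the threshold, the total number of important genes far exceeds the sample size of a subtype. Thus the positive and the negative results both lie outside the range of the regression theory above.

The proofs use the comparison inequality of Gordon (1988) and the soft-thresholding calculations of Stojnic (2009) and Amelunxen et al. (2014). The pool is related to the quotient property of Wojtaszczyk (2010). Replacing the bridge by gene weights follows Huang et al. (2009), although our weights are chosen differently.

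## 2 Integrative Analysis under the Heterogeneity Model

### 2.1 Data and model settings

There are $M$ independent subtypes with $N$ subjects each, and $J$ genes with $d$ covariates each. The logarithm of the failure time of subject $i$ in subtype $k$ follows the accelerated failure time model
$$T_i^k=X_i^{k\prime}\beta^k+\varepsilon_i^k,\qquad X_i^k\sim N(0,I_{Jd}).$$
The errors are iid with second moment $\sigma^2$. The log censoring times $C_i^k$ are iid and continuous, or absent. Covariates, errors and censoring times are mutually independent. We observe $X_i^k$, $Y_i^k=\min(T_i^k,C_i^k)$ and $\delta_i^k=I(T_i^k\le C_i^k)$.

In the settings below, the expected number of events $n=N\Pr(\delta_i^k=1)$ does not depend on $k$. Limits are taken as $n\to\infty$ with $d$ and $\gamma$ fixed. All other quantities may vary with $n$.

### 2.2 Weighted least squares estimation

Let $\omega_i^k$ be the Kaplan–Meier weights of Stute (1996), and let
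$$L^k(b^k)=\frac12\min_{b_0}\sum_i\omega_i^k(Y_i^k-b_0-X_i^{k\prime}b^k)^2 .$$
Denote by $\tilde X^k$ and $\tilde Y^k$ the design and response restricted to the events and expressed in an orthonormal basis of contrasts. The weights vanish at censored subjects and are at least $1/N$ at events. Hence $L^k$ depends on $b^k$ only through $\tilde X^kb^k$, and
$$2NL^k(b^k)\ge\|\tilde Y^k-\tilde X^kb^k\|^2. \tag{1}$$

### 2.3 Heterogeneity model

For a coefficient array $b$, let $b_{jk}\in\mathbb R^d$ be the block of gene $j$ in subtype $k$. With $\|\cdot\|$ the Euclidean norm, write
$$|b|_j=\sum_k\|b_{jk}\|,\qquad \|b\|_1=\sum_j|b|_j,\qquad \|b\|_*=\sum_k\|b^k\|.$$
We call $|b|_j$ the *load* of gene $j$. For $\beta\ne0$, let $S_k=\{j:\beta_{jk}\ne0\}$, $S=\bigcup_kS_k$, $s=\max_k|S_k|$ and $q=|S|$. The *pattern* is the set of pairs $(j,k)$ with $j\in S_k$. Let $\underline\mu=\min_{j\in S}|\beta|_j$. We assume the following.

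**(A1)** $J/n\to\infty$ and $\log M=o(n)$.

**(A2)** For some $\bar\mu\ge\underline\mu$, the set $S_0=\{j:|\beta|_j>\bar\mu\}$ has $o(n)$ elements, and
$$s\,(\bar\mu/\underline\mu)^{2(1-\gamma)}(\log J)^{2/\gamma}=o(n).$$

Condition (A2) makes each subtype easy to analyze alone. The set $S_0$ allows, for example, some genes to be shared by all subtypes. Neither condition bounds $q$ by $n$.

## 3 Penalized Marker Selection

### 3.1 Penalty function

With equal sample sizes and gene sizes, the constants in Liu et al. (2013) can be absorbed into $\lambda$. Their estimate is then a global minimizer $\hat\beta_\lambda$ of
$$\sum_kL^k(b^k)+\lambda P(b),\qquad P(b)=\sum_j|b|_j^\gamma .$$
The penalty $P$ is subadditive. If $e$ is supported on the pattern and involves at most $q'$ genes, Hölder's inequality gives
$$P(e)\le q'^{\,1-\gamma}\|e\|_1^\gamma\le q'^{\,1-\gamma}s^{\gamma/2}\|e\|_*^\gamma. \tag{2}$$

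The threshold involves the following constants. Put
$$a=\frac{2(1-\gamma)}{2-\gamma},\qquad r=\frac{\gamma}{1-\gamma},\qquad m_i(x)=E(R-x)_+^i,$$
where $R$ is the norm of a $N(0,I_d)$ vector. The function $m_2$ is log-concave, being a convolution of log-concave functions. So $x^rm_2(x)$ has a unique maximizer $t>0$. Define
$$D=E\{R(R-t)_+\},\qquad c_\gamma=D^a\Big(\frac{t^2}{1-a}\Big)^{1-a},\qquad \pi_\gamma=\frac{m_1(t)^2}{m_2(t)}.$$
The first-order condition $rm_2(t)=2tm_1(t)$ and the identity $D=m_2(t)+tm_1(t)$ give
$$m_2(t)=aD,\qquad tm_1(t)=(1-a)D. \tag{3}$$

### 3.2 Threshold for noise-free data

Suppose that $\sigma=0$ and there is no censoring. As $\lambda\downarrow0$, every limit point of $\hat\beta_\lambda$ solves
$$\min P(b)\quad\text{subject to}\quad\tilde X^kb^k=\tilde X^k\beta^k\ \text{ for all }k. \tag{4}$$
Define
$$H(\beta)=\sup_{e\ne0}\frac{P(\beta)-P(\beta-e)}{\|e\|_*^\gamma},\qquad n^*(\beta)=c_\gamma H(\beta)^{2/(2-\gamma)},$$
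where $e$ ranges over arrays supported on the pattern.

**Theorem 3.1.** *Suppose that (A1) and (A2) hold, $\sigma=0$, and there is no censoring.*

1. *If $\liminf n/n^*(\beta)>1$, then with probability converging to 1, $\beta$ is the unique solution of (4).*
2. *If $\limsup n/n^*(\beta)<1$, then with probability converging to 1, $\beta$ is not a solution of (4).*

By (2), $n^*(\beta)\le c_\gamma s^{1-a}q^a$. Taking $e=\beta$ shows that equality holds when every subtype has $s$ genes, all nonzero blocks have the same norm, and all important genes are shared equally often. The sample size is then a geometric mean of the sparsity of one subtype and the sparsity of all subtypes together. The number of genes $J$ does not appear in it.

### 3.3 Threshold with noise and censoring

For balanced coefficients, the estimate can also be described on both sides of the threshold.

**(A3)** Every subtype has $s$ important genes, every gene in $S$ belongs to $Ms/q$ subtypes, and every nonzero block has norm $s^{-1/2}$. Further, $\Pr(\delta_i^k=1)$ has a positive limit, and
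$$\mathrm{Var}(X_i^{k\prime}\beta^k\mid\delta_i^k=1)\to\nu^2\in(0,1].$$

Without censoring, $\nu=1$. The bound $\nu\le1$ holds whenever $x\mapsto\Pr(C-\varepsilon\ge x)$ is log-concave (Brascamp and Lieb 1976). This includes normal errors with uniform log censoring times, as simulated by Liu et al. (2013). Since $\|\beta^k\|=1$, $\sigma$ is the ratio of noise to signal.

**Theorem 3.2.** *Suppose that (A1)–(A3) hold and*
$$\frac{n}{c_\gamma(s/\nu^2)^{1-a}q^a}\to\alpha\in(0,\infty).$$
*Put $\phi=\alpha^{1-\gamma/2}$. The following statements hold with probability converging to 1, for every choice of minimizer.*

1. *If $\alpha<1$, then at any noise level and simultaneously for all $\lambda>0$,*
$$\frac{P(\hat\beta_\lambda-\beta)}{P(\beta)}\ge\frac{1-\phi}2-o(1),\qquad \frac{\|\hat\beta_\lambda-\beta\|_1}{\|\beta\|_1}\ge\Big(\frac{1-\phi}2\Big)^{1/\gamma}-o(1).$$

*In parts 2 and 3, suppose also that $\sigma\to0$ and $\sigma^2\ll\lambda P(\beta)/M\ll1$, and write $\hat\beta=\hat\beta_\lambda$.*

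2. *If $\alpha>1$, then $P(\hat\beta-\beta)=o(P(\beta))$, and $\|\hat\beta^k-\beta^k\|=o(1)$ for all but $o(M)$ subtypes.*
3. *If $\alpha<1$, there is a set $\mathcal T$ of $(1+o(1))n/D$ genes that accounts for a fraction $1-o(1)$ of $P(\hat\beta)$. For all but $o(M)$ subtypes $k$,*
$$\|\hat\beta^k_{S_k}\|=o(1),\qquad\|\hat\beta^k-\beta^k\|^2=1+\frac{2(1-\gamma)}{\gamma}\nu^2+o(1),$$
*and at least $(\pi_\gamma-o(1))|\mathcal T|$ genes of $\mathcal T$ are falsely selected for subtype $k$.*

This result shows that the transition is abrupt. Just above the threshold, nearly every subtype is estimated correctly. Just below it, nearly every subtype loses its true effects, and the estimate instead reports one pool of widely shared genes. For $\gamma=1/2$ without censoring, the squared error jumps from 0 to three times that of the zero estimate.

Censoring raises the required number of subjects in two ways. It removes events, and it reduces $\nu$. No independence between errors and Kaplan–Meier weights is assumed.

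### 3.4 Computational algorithm

The algorithm of Liu et al. (2013) starts with all coefficients equal to one. Given the current value $b^{\rm old}$, it solves a group Lasso with gene weights proportional to $|b^{\rm old}|_j^{\gamma-1}$, keeping genes of zero load at zero. In its noise-free form, each step minimizes $\sum_j|b^{\rm old}|_j^{\gamma-1}|b|_j$ under the constraints in (4).

**Proposition 3.3.** *In the setting of Theorem 3.1, whatever the value of $n/n^*(\beta)$, the following hold with probability converging to 1.*

1. *Minimizing $\sum_j\|b_{jk}\|$ separately in each subtype, under the constraints in (4), returns $\beta$.*
2. *Every step of the noise-free algorithm returns $\beta$.*
3. *If $P(b)$ in (4) is replaced by $P(b)+\tau\|b\|_1$, then $\beta$ is the unique solution provided that $\tau\ge C\underline\mu^{\gamma-1}\sqrt{s\log J/n}$. Here $C$ depends only on $\gamma$ and $d$.*

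*Under (A1)–(A3), if $\sigma^2\ll\lambda'\sqrt s\ll1$, the separate group Lasso estimates minimizing $L^k(b^k)+\lambda'\sum_j\|b_{jk}\|$ have Euclidean error $o(1)$ in all but $o(M)$ subtypes, with probability converging to 1.*

The statements on separate analyses are of a standard type (Candès and Tao 2005; Eldar and Mishali 2009) and are included for comparison. Part 2 shows that, below the threshold, better optimization would replace a correct answer by an incorrect one. Part 3 shows that a small Lasso term, in the spirit of Simon et al. (2013), removes the noise-free threshold.

## 4 Numerical Illustration

Consider $s_0$ genes common to all subtypes and $s_1\ge1$ further genes specific to each, with all nonzero blocks of equal norm. Suppose that (A1) holds and $(s_0+s_1)(\log J)^{2/\gamma}=o(n)$. Then (A2) holds with the common genes as $S_0$.

Taking $e$ to be the specific part of $\beta$ gives a lower bound on $H(\beta)$. Applying (2) to the two parts separately gives an upper bound:
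$$M^{1-\gamma}s_1^{1-\gamma/2}\le H(\beta)\le M^{1-\gamma}s_1^{1-\gamma/2}+s_0^{1-\gamma/2}.$$
The last term is $o(n^{1-\gamma/2})$. By Theorem 3.1, the critical number of subtypes for noise-free, uncensored data is
$$M^*=\Big(\frac{n}{c_\gamma s_1}\Big)^{1/a}.$$
The common genes give no protection, and one specific gene per subtype is enough to cause failure.

For $d=1$, let $\bar\Phi$ be the standard normal tail function. Then $t$ solves $(1-a+t^2)\bar\Phi(t)=-t\bar\Phi'(t)$, and $D=2\bar\Phi(t)$. Table 1 lists the constants for the values of $\gamma$ used by Liu et al. (2013). For example, $M^*\approx1.83(n/s_1)^{3/2}$ when $\gamma=1/2$.

**Table 1.** Rounded constants for $d=1$. The pool has about $n/D$ genes.

| $\gamma$ | $a$ | $t$ | $c_\gamma$ | $1/D$ | $\pi_\gamma$ |
|---|---|---|---|---|---|
| 0.5 | 0.667 | 0.53 | 0.67 | 1.67 | 0.36 |
| 0.7 | 0.462 | 1.04 | 0.83 | 3.36 | 0.17 |
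| 0.9 | 0.182 | 2.62 | 2.41 | 113 | 0.005 |

## 5 Discussion

In this study, we have determined when the global compound bridge estimate stops tolerating heterogeneity. With finitely many subtypes, different values of $\gamma$ have similar asymptotic behavior. With many subtypes, $\gamma$ sets the exponent of the required sample size. A bounded outer penalty $\rho$, such as MCP, does not solve the problem. Without censoring, any $\lceil n/d\rceil$ genes almost surely reproduce all fitted values. So $\beta$ cannot be a minimizer once $\sum_j\rho(|\beta|_j)>\lceil n/d\rceil\sup\rho$.

The results have limitations. They are asymptotic and require independent Gaussian covariates and equal sample sizes. They do not call into question an analysis of three subtypes. At a fixed noise level we prove only the negative half of Theorem 3.2, and the true threshold may be larger. The result on the algorithm is for noise-free data only.

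## 6 Appendix

### 6.1 Preliminaries

Constants $c,C>0$ depend only on $\gamma$, $d$ and the limits in (A3) and Theorem 3.2. We use a sequence $\eta\to0$, and constants $c_\eta,C_\eta>0$ that may also depend on $\eta$. We let $\eta$ decrease so slowly that these constants do not affect the limits in (A1) and (A2), and that the relative errors in (5) below are $o(\eta)$. All $o(1)$ terms are deterministic and uniform over subtypes and coefficient arrays. In the setting of Theorem 3.1, put $\nu=1$.

**The design.** With probability converging to 1, every $\tilde X^k$ has $(1+o(1))n$ rows and satisfies
$$\|\tilde X^ke\|^2=(1+o(1))\,n\{\|e\|^2-(1-\nu^2)(e'\beta^k)^2\}\quad\text{for all }e\text{ supported on }S_k. \tag{5}$$
Without censoring, this is the usual singular value bound for a Gaussian matrix with $o(n)$ columns. Under (A3), the covariate component orthogonal to $\beta^k$ is independent of $(X_i^{k\prime}\beta^k,\delta_i^k)$. Gaussian bounds therefore control this component and its inner products with $\tilde X^k\beta^k$. Bernstein's inequality controls the number of events and $\|\tilde X^k\beta^k\|^2$. The union bound over $k$ uses $\log M=o(n)$. In particular, $\|\tilde X^ke\|\ge(\nu-o(1))\sqrt n\|e\|$.

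In Lemmas 6.2 and 6.3 we condition on the errors, the censoring times and the covariates on the pattern, and assume (5). The remaining entries of $\tilde X^1,\dots,\tilde X^M$ are then iid standard normal.

**Two cited results.** The first is Gordon's inequality, in the form of Thrampoulidis et al. (2015, Theorem 3). Let $G,g,\bar g$ have independent standard normal entries, let $x$ and $u$ range over compact sets, and let $\Psi$ be continuous. Then
$$\Pr\Big\{\min_x\max_u\,[u'Gx+\Psi(x,u)]<0\Big\}\le2\Pr\Big\{\min_x\max_u\,[\|x\|g'u+\|u\|\bar g'x+\Psi(x,u)]\le0\Big\}. \tag{6}$$

The second is due to Mauro (1985). For independent, continuous failure and censoring times and any $\varphi\ge0$, $E\sum_i\omega_i\varphi(Y_i)\le E\varphi(T)$. Taking $\varphi(x)=E(\varepsilon^2\mid T=x)$ and conditioning on the $(Y_i,\delta_i)$ gives, under (A3),
$$E\,L^k(\beta^k)\le\tfrac12E\sum_i\omega_i^k(\varepsilon_i^k)^2\le\sigma^2/2. \tag{7}$$

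**Notation.** Put $A=t^rm_2(t)=aDt^r$, so that $m_2(x)\le Ax^{-r}$ for all $x>0$. Since $m_2'=-2m_1$ and $x^{1+r}m_1(x)$ is bounded,
$$m_2\{x/(1+\theta)\}-m_2(x)\le C\theta x^{-r}\qquad(0\le\theta\le1). \tag{8}$$
Put $\bar w=\sqrt d+2\sqrt{\log J}$, so that $Jm_2(\bar w)\le1$. Define
$$\Pi=(n/D)^{1-\gamma}\{\sqrt{(1-a)n}/t\}^\gamma=(n/c_\gamma)^{1-\gamma/2}.$$
For $y,v\ge0$, let $F(y,v)=\sqrt{y^2+v^2}-\sqrt a\,v$. Then
$$F(y,v)\ge\sqrt{1-a}\,y,\qquad F(y,v)\ge(1-\sqrt a)\sqrt{y^2+v^2}. \tag{9}$$
Equality holds in the first bound only at $v=y\sqrt{a/(1-a)}$.

### 6.2 Lemmas

**Lemma 6.1.** *Let $G$ be a standard Gaussian matrix with $(1+o(\eta))n$ rows and columns in blocks of size $d$. Each of the following holds except with probability $e^{-c_\eta n}$.*

*(a) Fix a subspace $E$ of dimension at most $sd$, and weights $w_j\ge0$ with $\sum_jm_2(w_j)\le(a+C\eta)n$. Then for all $y\in E$ and all $z$,*
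$$\|Gz-y\|+\sum_jw_j\|z_j\|\ge(1-o(1))F(\|y\|,\sqrt n\|z\|).$$

*(b) Fix $y$, and let $G$ have $K=\lceil(1+\eta)n/D\rceil$ blocks. Then $Gz=y$ has a solution with $\sum_j\|z_j\|\le(1+2\eta)\sqrt{1-a}\,\|y\|/t$.*

*Proof.* (a) First fix $y$ with $\|y\|=\sqrt n$. Let $Q=\sum_j(\|\bar g_j\|-w_j)_+^2$. The function $\sqrt Q$ is 1-Lipschitz in $\bar g$, and $EQ\le(a+C\eta)n$. So, except with probability $e^{-c_\eta n}$,
$$Q\le(a+C\eta)n,\qquad\|g\|^2\ge(1-\eta)n,\qquad|g'y|\le\eta n.$$
On this event, for all $z$,
$$\big\|\,\|z\|g-y\big\|+\bar g'z+\sum_jw_j\|z_j\|\ge\sqrt{(1-2\eta)(n+n\|z\|^2)}-\sqrt Q\,\|z\|>(1-C\eta)F(\sqrt n,\sqrt n\|z\|),$$
by Cauchy–Schwarz and (9). Apply (6) with $u$ on the unit sphere and $z$ in a ball, and let the radius increase. This proves the claim for the fixed $y$.

Next take a union bound over an $\eta$-net of the directions in $E$. The net has at most $(3/\eta)^{sd}$ points. Moving to a net point of the same norm changes the left side by at most $\eta\|y\|$, which (9) absorbs. Homogeneity and continuity give the claim for all $y\in E$.

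(b) Assume $\|y\|=\sqrt n$. Put $v=\sqrt{a/(1-a)}$ and
$$Z=\Big\{z:\|z\|=v,\ \sum_j\|z_j\|\le(1+2\eta)\sqrt{(1-a)n}/t\Big\}.$$
By the separating hyperplane theorem, it suffices to show that $\min_{\|u\|=1}\max_{z\in Z}u'(Gz-y)\ge0$. Apply (6) to $G'$. The comparison problem has value $\max_{z\in Z}g'z-\|v\bar g-y\|$.

Let $\hat g_j=g_j(1-t/\|g_j\|)_+$. By (3) and Bernstein's inequality, the quantities $g'\hat g$, $\|\hat g\|^2$ and $\sum_j\|\hat g_j\|$ are within factors $1\pm\eta/100$ of $KD$, $aKD$ and $(1-a)KD/t$, respectively. Then $z=v\hat g/\|\hat g\|$ belongs to $Z$, and
$$g'z\ge(1+\eta/3)\sqrt{n/(1-a)}.$$
Also $\|v\bar g-y\|\le(1+\eta/4)\sqrt{n/(1-a)}$. These bounds fail with probability at most $e^{-c_\eta n}$, and together they make the comparison value positive. ∎

**Lemma 6.2.** *Fix $e$ supported on the pattern. With probability converging to 1, there is an array $z$ with $\tilde X^kz^k=\tilde X^ke^k$ for all $k$, and*
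$$P(z)\le(1+o(1))\,\Pi\Big(\sum_k\|\tilde X^ke^k\|/\sqrt n\Big)^\gamma .$$

*Proof.* Fix $K+s$ genes. In subtype $k$, apply Lemma 6.1(b) to $K$ of them that lie outside $S_k$. This succeeds in all subtypes because $\log M=o(n)$. Finally, $P(z)\le(K+s)^{1-\gamma}\|z\|_1^\gamma$. ∎

From now on, an array $h$ is split as $h=f+z$, with $f$ on the pattern and $z$ off it. Write
$$F_k=F(\|\tilde X^kf^k\|,\sqrt n\|z^k\|).$$
By (5) and (9), $F_k\ge c\sqrt n\|h^k\|$. For $w\in[0,\infty)^J$, let $I(w)=\{j\notin S_0:w_j<\bar w\}$. Call $w$ *admissible* if
$$\sum_{j\in I(w)}w_j^{-r}\le2an/A,\qquad\sum_{j\in I(w)}m_2(w_j)\le an.$$

The next lemma lets the weights depend on the data. Independence of the subtypes ensures that one weight vector can be atypical for only a few of them.

**Lemma 6.3.** *There are $B=C_\eta(\log J)^{1/a}$ and $\Gamma=C_\eta(\log J)^{1/\gamma-1/2}$ such that the following hold with probability converging to 1.*

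*(a) For every admissible $w$, there is a set $\mathcal B$ of at most $B$ subtypes such that, for all $k\notin\mathcal B$ and all $h$,*
$$\|\tilde X^kh^k\|+\sum_jw_j\|z_{jk}\|\ge(1-o(1))F_k .$$

*(b) For all $k$, all $h$ and all admissible $w$,*
$$\|\tilde X^kh^k\|+\bar w\sum_{j\notin S_0}\|z_{jk}\|\ge c\sqrt n\|h^k\|,\qquad\|\tilde X^kh^k\|+\Gamma\sum_jw_j\|z_{jk}\|\ge c\sqrt n\|h^k\|.$$

*Proof.* (a) Round $w$ down as follows. On $S_0$ use 0. On $I(w)$ use the grid $\{\bar w(1+\eta)^{-i}:i\ge0\}$. Elsewhere use $\bar w$. By (8), the rounded vector $w'$ satisfies
$$\sum_jm_2(w_j')\le an+C\eta n+d|S_0|+1\le(a+C\eta)n.$$
Admissibility gives $|I(w)|\le Cn\bar w^r$, and it leaves at most $C_\eta\log J$ possible grid values. Since $1+r/2=1/a$, there are at most $\exp\{C_\eta n(\log J)^{1/a}\}$ rounded vectors.

For each rounded vector, apply Lemma 6.1(a) in every subtype, with $E$ the span of the columns on the pattern. The failures are independent across subtypes. So $B$ or more failures have probability at most $(Me^{-c_\eta n})^B\le e^{-c_\eta nB/2}$. A union bound proves the claim when the constant in $B$ is large. Increasing the weights from $w'$ to $w$ preserves the inequality.

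(b) For a set $U$ of at most $c_\eta'n/\log J$ genes, apply Lemma 6.1(a) with weight 0 on $U\cup S_0$ and weight $\bar w$ elsewhere. There are at most $e^{2c_\eta'n}$ such sets. For small $c_\eta'$, the conclusion therefore holds for all $U$ and all $k$. The choice $U=\emptyset$ gives the first inequality.

For the second, take $U=\{j\in I(w):w_j<w_0\}$, where $w_0=c_\eta''(\log J)^{-1/r}$. Admissibility gives $|U|\le Cnw_0^r$, which is small enough for a suitable $c_\eta''$. Outside $U\cup S_0$ we have $\bar w\le(\bar w/w_0)w_j$, and $\bar w/w_0\le\Gamma$. ∎

By (2) and (A2), for any $e$ on the pattern, its restriction $e_{\mathcal B}$ to the subtypes in $\mathcal B$ satisfies
$$P(e_{\mathcal B})\le(sB)^{1-\gamma}s^{\gamma/2}\|e\|_*^\gamma=C_\eta(s\log^2J)^{1-\gamma/2}(\|e\|_*/\Gamma)^\gamma=o(\Pi)\,(\|e\|_*/\Gamma)^\gamma. \tag{10}$$

We now attach weights to an arbitrary competitor $b$. Let $h=b-\beta=f+z$. On the pattern, define the part of $\beta$ that $b$ has lost,
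$$e_{jk}=\beta_{jk}(1-\|b_{jk}\|/\|\beta_{jk}\|)_+ ,$$
so that $\|e_{jk}\|\le\|f_{jk}\|$. Put
$$u_j=|\beta-e|_j,\qquad x_j=|z|_j,\qquad\Delta_j=(u_j+x_j)^\gamma-u_j^\gamma,\qquad\Delta=\sum_j\Delta_j.$$
Then $u_j\le|\beta|_j$ and $|b|_j\ge u_j+x_j$. Hence
$$P(b)\ge P(\beta-e)+\Delta. \tag{11}$$
For $\kappa>0$, let $w_j(\kappa)=\kappa\Delta_j/x_j$ if $x_j>0$, and $w_j(\kappa)=\bar w$ otherwise. Thus $\sum_jw_j(\kappa)x_j=\kappa\Delta$. Set
$$\kappa_0=\bar w\gamma^{-1}(2\bar\mu/\eta)^{1-\gamma},\qquad\kappa_1^r=(1-\eta^\gamma)^{-r/\gamma}\frac{A\Delta}{an}.$$
Since $A=aDt^r$ and $1+1/r=1/\gamma$,
$$\kappa_1\Delta=(1+o(1))\sqrt{(1-a)n}\,(\Delta/\Pi)^{1/\gamma}. \tag{12}$$

**Lemma 6.4.** *If $\kappa\ge\kappa_0$ and $j\in I(w(\kappa))$, then*
$$\kappa^{-r}\Delta_j\le w_j(\kappa)^{-r}\le(\kappa_1/\kappa)^r\,\frac{an}{A}\,\frac{\Delta_j}{\Delta}. \tag{13}$$
*For $\kappa=\max(\kappa_0,\kappa_1)$, the vector $w(\kappa)$ is admissible. On the event of Lemma 6.3,*
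$$\sum_k\|\tilde X^kh^k\|+\kappa\Delta\ge(1-o(1))\sum_{k\notin\mathcal B}F_k, \tag{14}$$
$$\sum_k\|\tilde X^kh^k\|+\Gamma\kappa\Delta\ge c\sqrt n\|h\|_*. \tag{15}$$

*Proof.* If $j\notin S_0$ and $0<x_j<u_j/\eta$, concavity gives
$$\Delta_j/x_j\ge\gamma(u_j+x_j)^{\gamma-1}\ge\gamma(2\bar\mu/\eta)^{\gamma-1},$$
so $w_j(\kappa)\ge\bar w$. Every $j\in I(w(\kappa))$ therefore has $x_j\ge u_j/\eta$, and hence $(1-\eta^\gamma)x_j^\gamma\le\Delta_j\le x_j^\gamma$. Since $(1/\gamma-1)r=1$,
$$\Delta_j\le(x_j/\Delta_j)^r\le(1-\eta^\gamma)^{-r/\gamma}\Delta_j.$$
This is (13). Summing it and using $m_2(x)\le Ax^{-r}$ proves admissibility. Summing Lemma 6.3 over subtypes gives (14) and (15). ∎

### 6.3 Proofs of the main results

**Proof of Theorem 3.1.** Note that $H(\beta)/\Pi=\{n^*(\beta)/n\}^{1-\gamma/2}$.

For part 2, choose a fixed $e$ that nearly attains $H(\beta)$, and take $z$ from Lemma 6.2. The array $\beta-e+z$ is feasible in (4). By (5),
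$$P(\beta-e+z)\le P(\beta-e)+(1+o(1))\Pi\|e\|_*^\gamma<P(\beta).$$

For part 1, let $b\ne\beta$ be feasible, so that $\tilde X^kh^k=0$ for all $k$. By (15), $\Delta>0$. By (11), it suffices to show that $P(\beta)-P(\beta-e)<\Delta$.

First suppose that $\kappa=\kappa_0$. The inequality $\mu^\gamma-(\mu-x)^\gamma\le\mu^{\gamma-1}x$ for $0\le x\le\mu$, together with (15) and (A2), gives
$$P(\beta)-P(\beta-e)\le\underline\mu^{\gamma-1}\sqrt s\,\|e\|_*\le C_\eta(\bar\mu/\underline\mu)^{1-\gamma}(\log J)^{1/\gamma}\sqrt{s/n}\;\Delta=o(\Delta).$$

Next suppose that $\kappa=\kappa_1$. By (5) and (9), $F_k\ge(1-o(1))\sqrt{(1-a)n}\,\|e^k\|$. So (12), (14) and (15) give
$$\|e-e_{\mathcal B}\|_*^\gamma\le(1+o(1))\Delta/\Pi,\qquad(\|e\|_*/\Gamma)^\gamma\le C\Delta/\Pi.$$
By subadditivity and (10),
$$P(\beta)-P(\beta-e)\le H(\beta)\|e-e_{\mathcal B}\|_*^\gamma+P(e_{\mathcal B})\le\{H(\beta)/\Pi+o(1)\}\Delta<\Delta.\qquad∎$$

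**Proof of Theorem 3.2.** All important genes have load $\mu=M\sqrt s/q$. We take $\bar\mu=\mu$, so $S_0=\emptyset$. Also
$$P(\beta)=q^{1-\gamma}\|\beta\|_1^\gamma=q^{1-\gamma}s^{\gamma/2}M^\gamma,\qquad\Pi(\nu M)^\gamma=(\phi+o(1))P(\beta).$$
Lemma 6.2 with $e=\beta$, together with (5), gives an array $z^\circ$ with the same fitted values as $\beta$ and $P(z^\circ)\le(\phi+o(1))P(\beta)$.

*Part 1.* Let $h=\hat\beta_\lambda-\beta$, and let $h_S$ and $h_{S^c}$ be its restrictions to the genes inside and outside $S$. The array $h+z^\circ$ has the same loss as $\hat\beta_\lambda$, so its penalty cannot be smaller. Therefore
$$P(\beta)-P(h_S)+P(h_{S^c})\le P(\hat\beta_\lambda)\le P(h_S)+P(h_{S^c})+P(z^\circ).$$
Hence $2P(h_S)\ge(1-\phi-o(1))P(\beta)$. Both claims follow, because $P(h_S)\le P(h)$ and $P(h_S)\le q^{1-\gamma}\|h\|_1^\gamma$.

*Parts 2 and 3: a one-dimensional inequality.* Compare the objective at $\hat\beta$ with its values at $\beta$ and $z^\circ$. By (7) and the choice of $\lambda$, with probability converging to 1,
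$$P(\hat\beta)\le\{\min(1,\phi)+o(1)\}P(\beta),\qquad\sum_k\{L^k(\hat\beta^k)+L^k(\beta^k)\}=o(M).$$
Take $b=\hat\beta$ in Lemma 6.4. By (1) and Cauchy–Schwarz, $\sum_k\|\tilde X^kh^k\|=o(M\sqrt n)$. Since $M\ge q/s\asymp(n/s)^{1/a}$, we have $B=o(M)$. Since $\Delta\le P(\hat\beta)$,
$$\kappa_0\Delta\le C_\eta\sqrt{\log J}\,\mu^{1-\gamma}P(\beta)=C_\eta M\sqrt{s\log J}=o(M\sqrt n).$$

Define
$$\xi=\frac{\Delta}{P(\beta)},\qquad\ell_k=s^{-1/2}\sum_j\|e_{jk}\|\in[0,1],\qquad\ell=\frac1M\sum_k\ell_k,\qquad\bar F_k=\frac{F_k}{\nu\sqrt{(1-a)n}}.$$
By Cauchy–Schwarz, (5) and (9),
$$\ell_k\le\|f^k\|\le(1+o(1))\frac{\|\tilde X^kf^k\|}{\nu\sqrt n}\le(1+o(1))\bar F_k. \tag{16}$$
So (12) and (14) give
$$(\xi/\phi)^{1/\gamma}+o(1)\ge\frac1M\sum_{k\notin\mathcal B}\bar F_k\ge\ell-o(1). \tag{17}$$
Since $(u_j/\mu)^\gamma\ge u_j/\mu$, we have $P(\beta-e)\ge(1-\ell)P(\beta)$. Combining this with (11) and (17),
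$$1-\ell+\phi\ell^\gamma-o(1)\le1-\ell+\xi\le\min(1,\phi)+o(1).$$
As $\ell^\gamma\ge\ell$, there are two cases. If $\phi>1$, then $\ell\to0$ and $\xi\to0$. If $\phi<1$, then $\ell\to1$ and $\xi\to\phi$.

*Part 2.* By (17), $\sum_{k\notin\mathcal B}\|h^k\|=o(M)$, which proves the Euclidean claim. By (2), it also gives $P(f-f_{\mathcal B})=o(P(\beta))$. By (15), $\|f\|_*\le C\Gamma M$, so (10) gives $P(f_{\mathcal B})=o(P(\beta))$.

It remains to bound $P(z)$. If $x_j\ge u_j$, then $x_j^\gamma\le\Delta_j/(2^\gamma-1)$. Otherwise $j\in S$ and $x_j\le\gamma^{-1}(2\mu)^{1-\gamma}\Delta_j$. Hölder's inequality over the $q$ genes of $S$ gives $P(z)\le C(\xi+\xi^\gamma)P(\beta)=o(P(\beta))$.

*Part 3: the error.* Now $\ell\to1$, and the average in (17) tends to 1. By (16), all but $o(M)$ subtypes satisfy
$$\ell_k\to1,\qquad\bar F_k\to1,\qquad\|f^k\|\to1,\qquad\|\tilde X^kf^k\|/\sqrt n\to\nu,$$
uniformly in $k$. The function $F(\nu,\cdot)$ is continuous and coercive, with a unique minimizer. So $\|z^k\|^2\to\nu^2a/(1-a)$ for these subtypes. Since $a/(1-a)=2(1-\gamma)/\gamma$, this gives the stated error.

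Further, $s^{-1/2}\sum_{j\in S_k}\min(\|\hat\beta_{jk}\|,s^{-1/2})=1-\ell_k$. Separating the blocks with norm above $s^{-1/2}$ gives
$$|\hat\beta^{k\prime}\beta^k|\le(1-\ell_k)+\sqrt{1-\ell_k}\,\|\hat\beta^k_{S_k}\|\to0.$$
Hence $\|\hat\beta^k_{S_k}\|^2=\|f^k\|^2-1+2\hat\beta^{k\prime}\beta^k\to0$.

*Part 3: the pool.* Here $\kappa_1\Delta\asymp M\sqrt n$, so $\kappa_0=o(\kappa_1)$. Let $w=w(\kappa_1)$ and $\psi(x)=x^rm_2(x)/A\le1$. Put
$$\bar\psi=\sum_{j\in I(w)}\psi(w_j)\Delta_j/\Delta.$$
By (13), $\sum_{j\in I(w)}m_2(w_j)\le an\bar\psi$.

Suppose that $\bar\psi\le1-c_0$ along a subsequence, for some constant $c_0>0$. For a constant $\theta>0$, let $w'=w\{\kappa_1/(1+\theta)\}$. By (13) and (8),
$$\sum_{j\in I(w')}w_j'^{-r}\le(1+\theta)^r\frac{an}A,\qquad\sum_{j\in I(w')}m_2(w_j')\le(1-c_0)an+1+C\theta n.$$
So $w'$ is admissible for small $\theta$, and (14) holds with $\kappa=\kappa_1/(1+\theta)$. The derivation of (17) then gives $1/(1+\theta)\ge\ell-o(1)$, a contradiction. Thus $\bar\psi\to1$.

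The function $\psi$ is continuous, vanishes at 0 and $\infty$, and equals 1 only at $t$. So there is a set $\mathcal T\subset I(w)$ that carries a fraction $1-o(1)$ of $\Delta$ and on which $w_j=t+o(1)$. By (13), for $j\in\mathcal T$,
$$\Delta_j=(1+o(1))(\kappa_1/t)^r=(1+o(1))D\Delta/n.$$
Hence $|\mathcal T|=(1+o(1))n/D$. Since $P(\hat\beta)=(1+o(1))\Delta$, the set $\mathcal T$ carries a fraction $1-o(1)$ of the penalty.

Finally, $\sum_{j\notin\mathcal T}w_jx_j=o(\kappa_1\Delta)=o(M\sqrt n)$. Lemma 6.3(a) then shows that, for all but $o(M)$ subtypes,
$$\sum_{j\in\mathcal T}\|z_{jk}\|\ge(1-o(1))\,\nu\sqrt{(1-a)n}/t.$$
By Cauchy–Schwarz and the limit of $\|z^k\|$, this sum has at least $(1-o(1))(1-a)^2n/(at^2)$ nonzero terms. By (3), this number is $(\pi_\gamma-o(1))|\mathcal T|$. Each nonzero term is a false selection. ∎

**Proof of Proposition 3.3.** Let $b\ne\beta$ satisfy the constraints in (4). Put $X_0=\sum_{j\notin S_0}x_j$ and $\zeta=C\sqrt{s\log J/n}$. The first inequality of Lemma 6.3(b) gives
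$$0<\|h\|_*,\qquad\|f\|_1\le\sqrt s\,\|h\|_*\le\zeta X_0.$$
In particular, $X_0>0$.

For part 1, $\|b\|_1-\|\beta\|_1\ge\|z\|_1-\|f\|_1\ge(1-\zeta)X_0>0$.

For part 2, the first step has equal weights, so it returns $\beta$ by part 1. In later steps, only genes in $S$ are available. Moving from $\beta$ to $b$ then increases the weighted objective by at least $(\bar\mu^{\gamma-1}-\zeta\underline\mu^{\gamma-1})X_0$, which is positive by (A2).

For part 3, (11) gives $P(b)-P(\beta)\ge-\underline\mu^{\gamma-1}\|f\|_1$. The modified penalty therefore increases by at least $\{\tau(1-\zeta)-\zeta\underline\mu^{\gamma-1}\}X_0$. This is positive when $\tau\ge2\zeta\underline\mu^{\gamma-1}$.

For the last statement, take $S_0=\emptyset$. By (7) and Markov's inequality, $L^k(\beta^k)=o(\lambda'\sqrt s)$ in all but $o(M)$ subtypes. In such a subtype, let $h^k$ be the error of the group Lasso. Comparing its objective with that of $\beta^k$ and using (1) gives
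$$\|\tilde X^kh^k\|=o(\sqrt n),\qquad\sum_j\|z_{jk}\|\le\sqrt s\{\|h^k\|+o(1)\}.$$
Since $\bar w\sqrt s=o(\sqrt n)$, Lemma 6.3(b) yields $\|h^k\|=o(1)$. ∎
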